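\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\TS}{\mathcal{T}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{Definition}{Definition}

\title{Node-Level Fixed Priorities for DAG Tasks:\\ Speedup $2+\varepsilon$ with Offsets and Splitting,\\ and Below $3$ without Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For constrained-deadline sporadic DAG tasks on $m$ identical, fully preemptive cores, global EDF has speedup factor $2-1/m$, while the known bound for fixed priorities is $3-1/m$. We give each node one fixed priority, determined by its slack. If nodes also receive static release offsets and may be split into at most $\lceil 1/\varepsilon\rceil$ pieces of equal priority, every feasible task-set meets its deadlines at speed $2+\varepsilon$. A polynomial-time schedulability test attains this factor up to an arbitrarily small loss. Under a hardness hypothesis of Bazzi and Norouzi-Fard, no polynomial-time assignment has a constant factor below $2$ unless $\mathrm{P}=\mathrm{NP}$. With offsets but no splitting the rule has factor $2.619$. With neither, it has factor $2.99$. In contrast, task-level priorities without offsets need speed $3-O(1/\sqrt m)$ in every priority order when nodes may finish early.
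\end{abstract}

\section{Introduction}

A parallel real-time application is commonly described by a Directed Acyclic Graph (DAG) of sequential nodes, and the operating system that runs it commonly offers fixed priorities. Under \emph{global fixed task priority} (GFP) scheduling, all nodes of a task share one priority. Marinho and Petters~\cite{MP} proposed a timing analysis for this setting, built on the earliest and latest release times of the nodes. They left for future work the model in which the nodes of a task have different priorities.

This paper asks how much that model can gain, and whether it can catch up with deadline-driven scheduling. The measure is the \emph{speedup factor}: a speed $s$ at which a scheduler meets the deadlines of every task-set that is feasible on the same number of unit-speed cores.

\paragraph{Related Work}
The analysis in~\cite{MP} adapts the limited carry-in argument of Guan et al.~\cite{Guan}. Other workload bounds for GFP were developed in~\cite{Melani,Fonseca,Dinh}. Bonifaci et al.~\cite{Bonifaci} proved speedup factors of $2-1/m$ for global earliest deadline first (EDF) and $3-1/m$ for global deadline-monotonic scheduling of DAG tasks. To our knowledge, the latter is still the best published factor for a fixed-priority scheduler of constrained-deadline DAG tasks. Chen et al.~\cite{Push} report no better factor even for sequential constrained-deadline tasks. For implicit deadlines, Jiang et al.~\cite{Jiang} give a capacity augmentation bound of about $3.19$ for rate-monotonic priorities. Federated scheduling has no constant speedup factor for constrained deadlines~\cite{ChenFed}, and its reservation-based variant has factor $3+2\sqrt2$~\cite{Ueter}. Pathan et al.~\cite{Pathan} and He et al.~\cite{He} use node priorities to order the nodes \emph{within} a task.

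Several of our ingredients are known. Release offsets and node splitting appear in the decomposition of Saifullah et al.~\cite{Saifullah}, which has factor $4$ under global EDF for implicit deadlines, and earlier in period transformation~\cite{Sha}. Slack-based priorities for sequential tasks were studied by Davis and Burns~\cite{DavisBurns} and by Andersson~\cite{Andersson}, who obtained the factor $(3+\sqrt5)/2$ for implicit deadlines. Comparing a schedule with an ideal one on unboundedly many cores is the method of~\cite{Bonifaci}, which extends~\cite{Phillips}. Our necessary condition for feasibility is that of Fern\'andez and Bussell~\cite{FB}. Writing the workload as the difference of an upper and a lower ramp follows~\cite{MP}.

\paragraph{This Research}
We use the difference between the latest and the earliest release time of a node as its fixed priority. For constrained deadlines and every $m$, this rule has the following speedup factors.
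\begin{itemize}
\item With static offsets, and each node split into at most $\lceil1/\varepsilon\rceil$ pieces: $2+\varepsilon$ (Corollary~\ref{cor:main}). A node no longer than $\varepsilon$ times its task's deadline is not split.
\item Without splitting, given either offsets or constant execution requirements: $(3+\sqrt5)/2<2.619$ (Theorem~\ref{thm:speedup}).
\item Without splitting or offsets, for arbitrary execution intervals: $2.99$ (Theorem~\ref{thm:plain}). This is exactly the model proposed in~\cite{MP}.
\end{itemize}
The first two results come with a polynomial-time test (Theorem~\ref{thm:poly}). Theorem~\ref{thm:lower} shows that GFP needs speed $3-O(1/\sqrt m)$ in every priority order when nodes may finish early. On sufficiently many cores, node priorities alone are therefore strictly stronger than task priorities. Theorem~\ref{thm:hard} shows that the constant $2$ is optimal for polynomial-time assignments, conditionally on a hypothesis from~\cite{BNF}.

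The main difficulty is that an urgent node may have an ancestor of much lower priority, so a delay can pass through many tasks and priority levels. Lemma~\ref{lem:window} reduces any such chain of delays to one window and one level.

\section{System Model}

\paragraph{Task specifications}
The task-set $\TS=\{\tau_1,\dots,\tau_n\}$ consists of sporadic tasks $\tau_i=\langle G_i,D_i,T_i\rangle$ with $0<D_i\le T_i$. A sequence of job releases is \emph{legal} if the releases of each $\tau_i$ are at least $T_i$ apart. A job released at $r$ contains one \emph{instance} of each node of the DAG $G_i$ and must complete by $r+D_i$. An instance of node $v$ has an execution requirement in $[c_v^{\min},c_v]$, where $c_v^{\min}\ge0$. An edge $u\to v$ makes $u$ a \emph{parent} of $v$. Whenever a node $v$ and an index $i$ occur together, $v$ belongs to $G_i$.

\begin{Definition}[Head and tail]
Give each node $v$ the length $c_v$. The \emph{head} $h_v$ is the length of a longest path ending at a parent of $v$. The \emph{tail} $q_v$ is the length of a longest path starting at a child of $v$. Either is $0$ if there is no such path. We put $\Lambda_v\equals h_v+c_v+q_v$.
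\end{Definition}

\begin{Definition}[Feasibility]
$\TS$ is \emph{feasible at speed $\lambda$} if every legal release sequence, with all requirements at their maximum, has a preemptive schedule on $m$ cores of speed $\lambda$ that respects the edges and meets all deadlines. This schedule may depend on future releases.
\end{Definition}

Feasibility at a speed $\lambda\le1$ implies $\Lambda_v\le D_i$ for all $v$.

\paragraph{Platform and scheduler specifications}
There are $m$ identical cores of speed $s$. Preemption and migration are free, and an instance uses at most one core at a time. Each node has a fixed \emph{level} $p_v$ and a fixed \emph{offset} $o_v\ge0$. An unfinished instance of $v$ is \emph{ready} once its parents in the same job have completed and time $r+o_v$ has been reached. If its requirement is zero, it completes as soon as it is ready.

The scheduler runs the $m$ ready instances of smallest level, or all ready instances if there are fewer. Ties are broken arbitrarily. \emph{Without offsets} means that all $o_v=0$, in which case the scheduler is work-conserving. GFP is the case without offsets in which each task has its own level, shared by all its nodes.

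\section{Timing Analysis and Extraction of an Overloaded Window}

We derive the levels from a timetable for each task.

\begin{Definition}[Timetable]\label{def:table}
Let $0<\sigma\le s$. A \emph{timetable of rate $\sigma$} gives each node an earliest and a latest release time $0\le e_v<\ell_v$ such that $\ell_v+c_v/\sigma\le D_i$ and, for every edge $u\to v$,
\begin{equation}\label{eq:edge}
e_u+c_u/\sigma\le e_v,\qquad \ell_u+c_u/\sigma\le\ell_v .
\end{equation}
The level of $v$ is its slack $p_v\equals\ell_v-e_v$. The offsets may be any values $o_v\in[0,e_v]$.
\end{Definition}

Fix a timetable and a resulting schedule that starts at time $0$. Let $J$ be an instance of $v$ in a job released at $r$. We write $p_J=p_v$, and similarly for the other node parameters. Let $x_J(t)$ be the work done on $J$ by time $t$. The \emph{clock} of $J$ is
\[
\theta_J(t)\equals r+e_v+x_J(t)/\sigma .
\]
It is the time at which $J$ would have reached its present progress by running at rate $\sigma$ from $r+e_v$. We call $J$ \emph{pending} at $t$ if it has not completed strictly before $t$.

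For a level $P$, let $\varphi_P(t)$ be the minimum of $t$ and of the clocks $\theta_J(t)$ of all pending instances with $p_J\le P$. Jobs released after $t$ do not affect this minimum. Level $P$ is \emph{clean} at $t$ if $\varphi_P(t)=t$, that is, if none of these instances is behind its timetable. Finally, let $N_P(t_0,t)$ be the amount of time in $[t_0,t]$ during which fewer than $m$ cores run instances of level at most $P$. At such times every ready instance of level at most $P$ runs.

\begin{lemma}[Window extraction]\label{lem:window}
If $J_0$ is pending at $t$, there are a level $P\ge p_{J_0}$ and a time $t_0\le t$ such that $P$ is clean at $t_0$ and
\begin{equation}\label{eq:window}
\theta_{J_0}(t)+p_{J_0}\ \ge\ t_0+P+\frac{s}{\sigma}N_P(t_0,t).
\end{equation}
\end{lemma}

\begin{proof}
For the finitely many levels $P\ge p_{J_0}$ and for $t'\in[0,t]$, define
\[
\Psi(P,t')\equals\varphi_P(t')+P+\frac{s}{\sigma}N_P(t',t).
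\]
The function $\varphi_P$ is nondecreasing. It is left-continuous, because an instance is still pending at its completion time. Hence $\Psi$ is lower semicontinuous in $t'$, and its minimizers form a nonempty compact set. Choose a minimizer $(P,t_0)$ with $t_0$ as small as possible. The left side of Eq.~\eqref{eq:window} is at least $\Psi(p_{J_0},t)\ge\Psi(P,t_0)$. It therefore suffices to show that $P$ is clean at $t_0$.

Suppose it is not. Then some $J$ with $p_J\le P$ is pending at $t_0$ and has $\theta_J(t_0)=\varphi_P(t_0)<t_0$. Starting from $J$, move to a parent that is pending at $t_0$ for as long as there is one. Let $K$ be the instance reached, and let $r$ be the release time of this job. If $K\ne J$, Eq.~\eqref{eq:edge} gives
\begin{align*}
\theta_K(t_0)&\le r+e_K+c_K/\sigma\le\theta_J(t_0),\\
\theta_K(t_0)+p_K&\le r+\ell_K+c_K/\sigma\le\theta_J(t_0)+p_J .
\end{align*}
The inequalities between the outer terms also hold if $K=J$. With $P'\equals\max(P,p_K)$, they imply
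\begin{equation}\label{eq:raise}
\theta_K(t_0)+P'\le\varphi_P(t_0)+P .
\end{equation}

All parents of $K$ completed strictly before $t_0$, and $r+o_K\le\theta_K(t_0)<t_0$. So $K$ is ready throughout some interval $[t_1,t_0)$ with $0\le t_1<t_0$. It runs at all times counted in $N_{P'}(t_1,t_0)$, and its clock then advances at rate $s/\sigma$. Thus
\[
\varphi_{P'}(t_1)\le\theta_K(t_1)\le\theta_K(t_0)-\frac{s}{\sigma}N_{P'}(t_1,t_0).
\]
By Eq.~\eqref{eq:raise} and $N_{P'}\le N_P$, we obtain
\[
\Psi(P',t_1)\le\theta_K(t_0)+P'+\frac{s}{\sigma}N_{P'}(t_0,t)\le\Psi(P,t_0).
\]
This contradicts the choice of $t_0$.
\end{proof}

Informally, Eq.~\eqref{eq:raise} says that moving to an ancestor of lower priority costs nothing. Whatever is added to the level is subtracted from the clock.

\begin{lemma}[Overloaded window]\label{lem:overload}
Suppose an instance of $v$, in a job released at $r$, has not completed by $r+\ell_v+c_v/\sigma$. Then there are a level $P$, a time $t_0$ at which $P$ is clean, and a length $\Delta>P$ such that the work $X$ of level at most $P$ executed in $[t_0,t_0+\Delta]$ satisfies
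\begin{equation}\label{eq:overload}
X>m\big(\sigma P+(s-\sigma)\Delta\big).
\end{equation}
\end{lemma}

\begin{proof}
The instance, say $J_0$, is pending at some time $t>r+\ell_v+c_v/\sigma\ge\theta_{J_0}(t)+p_{J_0}$. Apply Lemma~\ref{lem:window}, and put $\Delta=t-t_0$ and $N=N_P(t_0,t)$. Then $\Delta>P+(s/\sigma)N$, so $\Delta>P$ and $sN<\sigma(\Delta-P)$. Since $X\ge ms(\Delta-N)$, the claim follows.
\end{proof}

\section{Upper-bound on the Workload and Schedulability Condition}

An instance of $v$ cannot be ready before $r+g_v$, where
\[
g_v\equals\max\Big\{o_v,\ \max_{u\to v}\big(g_u+c_u^{\min}/s\big)\Big\}.
\]
By induction, $g_v\le e_v$. Write $[y]^+=\max(y,0)$ and define the ramps
\begin{align*}
f^U_v(t)&\equals\min\big(c_v,\ s\,[t-g_v]^+\big),\\
f^L_v(t)&\equals\min\big(c_v,\ \sigma\,[t-e_v]^+\big).
\end{align*}
For a job of $\tau_i$ released at time $r$ relative to the start of a window, let
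\[
w_i(r;P,\Delta)\equals\sum_{v\in G_i:\ p_v\le P}\big[f^U_v(\Delta-r)-f^L_v(-r)\big]^+ .
\]
This vanishes unless $-D_i<r<\Delta$. Let $W_i(P,\Delta)$ be the supremum of $\sum_k w_i(r_k;P,\Delta)$ over all legal release sequences $(r_k)$ of $\tau_i$. It is nondecreasing in $\Delta$.

\begin{lemma}[Workload after a clean instant]\label{lem:workload}
If $P$ is clean at $t_0$, then $\tau_i$ executes at most $W_i(P,\Delta)$ work of level at most $P$ in $[t_0,t_0+\Delta]$.
\end{lemma}

\begin{proof}
Measure time from $t_0$, and consider an instance $J$ of a node $v$ with $p_v\le P$. If $J$ is not pending at $0$, it contributes nothing. Otherwise $\theta_J(0)\ge0$, so $x_J(0)\ge f^L_v(-r)$. Also $x_J(\Delta)\le f^U_v(\Delta-r)$. Summing over the instances proves the bound.
\end{proof}

\begin{theorem}[Sufficient schedulability condition]\label{thm:test}
Fix a timetable of rate $\sigma\le s$ and offsets $o_v\in[0,e_v]$. Suppose that for every level $P$ and every $\Delta\ge P$,
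\begin{equation}\label{eq:test}
\sum_{i=1}^n W_i(P,\Delta)\le m\big(\sigma P+(s-\sigma)\Delta\big).
\end{equation}
Then every instance of every node $v$ completes within $\ell_v+c_v/\sigma\le D_i$ of the release of its job.
\end{theorem}

\begin{proof}
Otherwise Lemmas~\ref{lem:overload} and~\ref{lem:workload} contradict Eq.~\eqref{eq:test}.
\end{proof}

The carry-in bound of~\cite{MP} depends on the response times of the interfering tasks. No response time occurs in Eq.~\eqref{eq:test}, and no fixed-point iteration is needed.

\begin{theorem}[Polynomial-time test]\label{thm:poly}
Let all parameters be rational and let $0<\delta\le1/7$. There is a test, running in time polynomial in the input size and $1/\delta$, that accepts only if the condition of Theorem~\ref{thm:test} holds. It accepts whenever that condition holds with the right side of Eq.~\eqref{eq:test} divided by $1+5\delta$.
\end{theorem}

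\begin{proof}
Fix a level $P$. We first approximate $W_i(P,\Delta)$ by a computable quantity $\widehat W_i(\Delta)$.

Suppose $\Delta\le T_i/\delta$. At most $1/\delta+2$ releases lie in $[-D_i,\Delta]$. On this interval $w_i$ is continuous and piecewise linear in $r$, with $O(1)$ breakpoints per node. Count the two endpoints as breakpoints too. Once the number of releases and the linear piece containing each release are fixed, maximizing $\sum_kw_i(r_k;P,\Delta)$ is a linear program. At a vertex of its polytope, every maximal run of releases spaced exactly $T_i$ apart contains a breakpoint, since otherwise the run could be moved in both directions. Hence some optimal sequence uses only times $\beta+kT_i$, where $\beta$ is a breakpoint and $k$ is an integer with $|k|\le1/\delta+2$. A longest-path computation over these times gives $W_i$ exactly. We set $\widehat W_i=W_i$.

Suppose $\Delta>T_i/\delta$, and let $C$ be the sum of $c_v$ over the nodes of $G_i$ with $p_v\le P$. At most $\Delta/T_i+2$ jobs contribute to $W_i$. Every job released in $[0,\Delta-T_i]$ contributes exactly $C$. So
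\[
(\Delta/T_i-1)\,C\le W_i\le\widehat W_i\equals(\Delta/T_i+2)\,C .
\]
In both cases $W_i\le\widehat W_i\le\frac{1+2\delta}{1-\delta}W_i$.

Let $B(\Delta)$ be the right side of Eq.~\eqref{eq:test}. Put $\Delta_k=(1+\delta)^kP$, and let $k^*\ge0$ be the first index with $\Delta_{k^*}>\max_iT_i/\delta$. For each level, the test checks
\[
\sum_i\widehat W_i(\Delta_{k+1})\le B(\Delta_k)\qquad(0\le k<k^*),
\]
and it checks $\sum_i\widehat W_i\le B$ on $[\Delta_{k^*},\infty)$, where both sides are affine. By monotonicity, acceptance implies Eq.~\eqref{eq:test}. The last claim follows from $B(\Delta_{k+1})\le(1+\delta)B(\Delta_k)$ and $(1+\delta)(1+2\delta)/(1-\delta)\le1+5\delta$.
\end{proof}

\section{Reduction of the Speedup Factor}

From now on we use one particular timetable.

\begin{Definition}[Least-slack timetable]
Let $\sigma>1$ and assume $\Lambda_v\le D_i$ for all $v$. The \emph{least-slack timetable} of rate $\sigma$ is
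\[
e_v=\frac{h_v}{\sigma},\qquad \ell_v=D_i-\frac{c_v+q_v}{\sigma},\qquad p_v=D_i-\frac{\Lambda_v}{\sigma}.
\]
\end{Definition}

It satisfies Definition~\ref{def:table}, because $h_v\ge h_u+c_u$ and $q_u\ge c_v+q_v$ for every edge $u\to v$. It is computed by two traversals of each DAG, independently of the other tasks and of $m$.

To relate it to feasibility, identify the work of an instance of $v$ with the \emph{points} $y\in[0,c_v]$, executed in increasing order. An instance that finishes early executes an initial segment. The \emph{size} of a set of points is its total length, summed over instances. For the point $y$ of node $v$, define
\begin{equation}\label{eq:ab}
a\equals h_v+y,\qquad b\equals a+D_i-\Lambda_v .
\end{equation}
Then $0\le a\le b\le D_i$. Some path carries $a$ work before this point and $D_i-b$ work after it.

\begin{lemma}[Necessary condition, cf.~\cite{FB}]\label{lem:demand}
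Let $\TS$ be feasible at speed $\lambda\le1$, and let $A\ge1$. For every finite legal release sequence and every interval $I$, the points with $[r+a/A,\ r+b/A]\subseteq I$ have total size at most $\lambda mA|I|$.
\end{lemma}

\begin{proof}
Multiplying all release times by $A$ keeps the sequence legal. Take a schedule of the new sequence at speed $\lambda$ that meets all deadlines. Since $\lambda\le1$, each point is executed within $[Ar+a,Ar+b]$. All the points in question are therefore executed in one interval of length $A|I|$.
\end{proof}

\begin{theorem}[Speedup factors]\label{thm:speedup}
Let $\TS$ be feasible at speed $\lambda\le1$. Use the least-slack timetable in one of the following settings.
\begin{enumerate}
\item[(i)] $o_v=e_v$ and $c_v\le\varepsilon D_i$ for all $v$, where $\varepsilon>0$; the speed is $s\ge2+\varepsilon$; and $\sigma=s/2$.
\item[(ii)] $o_v=e_v$ for all $v$; the speed is $s\ge(3+\sqrt5)/2$; and $\sigma=s-1$.
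\item[(iii)] $o_v=0$ and $c_v^{\min}\ge\kappa c_v$ for all $v$, where $\kappa\in[0,1]$; the speed is $s\ge(3+\sqrt{9-4\kappa})/2$; and $\sigma=s-1$.
\end{enumerate}
Then Eq.~\eqref{eq:test} holds even with its right side multiplied by $\lambda$. In particular, all deadlines are met on $m$ cores of speed $s$.
\end{theorem}

\begin{proof}
Put $A=s-\sigma$. In all three settings $1\le A\le\sigma$. We first check that every node satisfies
\begin{equation}\label{eq:node}
h_v-Ag_v+\frac{\sigma}{s}\,c_v\le(\sigma-1)D_i .
\end{equation}
In (i), $A=\sigma$ and $g_v=h_v/\sigma$. The left side is $c_v/2\le\varepsilon D_i/2\le(\sigma-1)D_i$.

In (iii), $A=1$ and $g_v\ge\kappa h_v/s$. The left side is at most
\[
\Big(1-\frac{\kappa}{s}\Big)h_v+\Big(1-\frac1s\Big)c_v\le\Big(1-\frac{\kappa}{s}\Big)D_i\le(s-2)D_i ,
\]
where the last step is equivalent to $s^2-3s+\kappa\ge0$. In (ii), $A=1$ and $g_v=h_v/\sigma\ge h_v/s$, so the same calculation applies with $\kappa=1$.

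Now fix $P$, $\Delta$ and a legal release sequence. The term of $w_i(r;P,\Delta)$ that belongs to $v$ is the size of the set of points $y\in[0,c_v]$ with
\[
\sigma(-r-e_v)\le y\le s(\Delta-r-g_v).
\]
The first inequality says $r+a/\sigma\ge0$, and hence $r+a/A\ge0$. The second says $r\le\Delta-g_v-y/s$. Together with Eqs.~\eqref{eq:ab} and~\eqref{eq:node}, it gives
\begin{align*}
Ar+b&\le A\Delta+D_i-\Lambda_v+h_v-Ag_v+\frac{\sigma}{s}\,y\\
&\le A\Delta+\sigma D_i-\Lambda_v\\
&=A\Delta+\sigma p_v\ \le\ A\Delta+\sigma P .
\end{align*}
So $[r+a/A,\ r+b/A]\subseteq[0,\ \Delta+\sigma P/A]$ for all these points, in all tasks. By Lemma~\ref{lem:demand}, their total size is at most $\lambda m(A\Delta+\sigma P)$. The releases of different tasks can be chosen independently, so the same bound holds for $\sum_iW_i(P,\Delta)$.
\end{proof}

The size restriction in (i) is removed by \emph{splitting} a node into a path of pieces. At run-time, a node that has used up one piece waits for the offset of the next.

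\begin{corollary}[Speedup $2+\varepsilon$]\label{cor:main}
Let $\varepsilon>0$. Split every node with $c_v>\varepsilon D_i$ into $\lceil c_v/(\varepsilon D_i)\rceil$ equal pieces. Use the least-slack timetable of rate $1+\varepsilon/2$, with offsets $o_v=e_v$. If $\TS$ is feasible on $m$ unit-speed cores, all deadlines are met on $m$ cores of speed $2+\varepsilon$. Each original node has at most $\lceil1/\varepsilon\rceil$ pieces, all of the same priority.
\end{corollary}

\begin{proof}
Splitting preserves feasibility, and $c_v\le D_i$ bounds the number of pieces. Give the pieces minimum requirement zero, so that every execution of the original node is covered. All pieces of $v$ have the same longest path $\Lambda_v$ through them, and hence the same level. Theorem~\ref{thm:speedup}(i) applies.
\end{proof}

In each of these settings, the test of Theorem~\ref{thm:poly} accepts every task-set that is feasible at speed $1/(1+5\delta)$. The test therefore has speedup factor $(1+5\delta)s$.

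\section{Extension to Unrestricted Nodes without Offsets}

If there are no offsets and nodes may finish arbitrarily early, Theorem~\ref{thm:speedup}(iii) gives only the factor $3$. A job released just before the end of the window may then make all its work ready at once. The cores cannot execute all of that work in the time that remains, and this observation leads to a factor below $3$.

\begin{theorem}[Priorities alone]\label{thm:plain}
Let $\TS$ be a constrained-deadline task-set that is feasible on $m$ unit-speed cores, with arbitrary $c_v^{\min}\in[0,c_v]$. With the levels $p_v=D_i-\Lambda_v/1.99$, and without offsets or splitting, all deadlines are met on $m$ cores of speed $2.99$.
\end{theorem}

\begin{proof}
Let $s=2.99$ and $\sigma=1.99$, and suppose a deadline is missed. Take $P$, $t_0$, $\Delta$ and $X$ from Lemma~\ref{lem:overload}. Choose the origin and the unit of time so that $t_0=0$ and $P=1-1/\sigma$. Put $\xi_0=0.24$. Then
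\begin{equation}\label{eq:toomuch}
\Delta>P>2\xi_0,\qquad X>m(\Delta+0.99).
\end{equation}
Throughout the proof we consider only nodes of level at most $P$ and jobs released by time $\Delta$. Lemma~\ref{lem:demand} is used with $\lambda=A=1$.

\smallskip\noindent\textbf{Classifying the points.}
The inequality $p_v\le P$ is equivalent to $D_i-\Lambda_v\le(\sigma-1)(1-D_i)$. Hence every point satisfies $b\le D_i\le1$ and $b-a\le1-b$, that is,
\begin{equation}\label{eq:tight}
1-a\le2(1-b).
\end{equation}
Call a point \emph{counted} if it is executed in $[0,\Delta]$. The counted points have total size $X$. Since $P$ is clean at $0$, they satisfy
\begin{equation}\label{eq:counted}
r\ge-a/\sigma,\qquad\text{and so}\qquad r+a\ge Pa\ge0 .
\end{equation}

Call a point \emph{early} if $a<1/2$. For $\xi\in[0,\xi_0]$, call a counted point \emph{$\xi$-late} if $r+b>\Delta+1-\xi$. A $\xi$-late point has $r>\Delta-\xi$ and $T_i\ge b>1-\xi\ge0.76$. It therefore belongs to the last job of its task. By Eq.~\eqref{eq:tight}, it is not early.

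Let $\Delta-z_i$ be the release time of the last job of $\tau_i$. A counted point of that job is $\xi$-late exactly when $z_i+(1-b)<\xi$. Let $S_i$ be the size of the early points in one job of $\tau_i$. Let $S_i'\le S_i$ be the size of the counted early points in its last job, and let $E_i(\xi)$ be the size of its $\xi$-late points.

\smallskip\noindent\textbf{A bound for each $\xi$.}
We claim that
\begin{equation}\label{eq:shift}
X\le m(\Delta+1-\xi)+\sum_i\min\big(S_i',E_i(\xi)\big).
\end{equation}
We apply Lemma~\ref{lem:demand} to $I=[0,\Delta+1-\xi]$, choosing the releases task by task. A point \emph{fits} if its interval $[r+a,r+b]$, under the chosen releases, lies in $I$. Let $X_i$ be the size of the counted points of $\tau_i$.

If $E_i(\xi)\le S_i'$, keep the releases of $\tau_i$. By Eq.~\eqref{eq:counted}, every counted point that is not $\xi$-late fits. The fitting points have size at least $X_i-E_i(\xi)$.

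If $E_i(\xi)>S_i'$, then $\tau_i$ has a $\xi$-late point, so $T_i>0.76$ and $z_i<\xi$. Move all its releases earlier by $\xi$. A point with original release time $r$ now fits unless $r+a<\xi$. By Eq.~\eqref{eq:counted}, a counted point with $r+a<\xi$ has $a<\xi/P<1/2$ and $-0.26<r<0.24$. Such points are early and lie in a single job, so their size is at most $S_i$. On the other hand, the whole last job fits, because $\Delta-z_i>\xi$. This includes its uncounted early points, of size $S_i-S_i'$. The fitting points thus have size at least $X_i-S_i+(S_i-S_i')=X_i-S_i'$.

Summing over the tasks proves Eq.~\eqref{eq:shift}.

\smallskip\noindent\textbf{Averaging over $\xi$.}
In each task, \emph{select} $\xi_0$-late points of total size $\min(S_i',E_i(\xi_0))$, taking those with the largest $b$. For every $\xi\le\xi_0$, the selected points of $\tau_i$ that are $\xi$-late then have size exactly $\min(S_i',E_i(\xi))$. Let $M$ be the total size selected. Two bounds hold for every $u\ge0$.
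\begin{itemize}
\item The selected points with $z_i\le u$ have size at most $3mu/2$. Their jobs execute them within $[\Delta-u,\Delta]$, together with early points of at least the same size, and this interval has capacity $smu\le3mu$.
\item The selected points with $1-b\le u$ have size at most $2mu$. They come from one job per task. If these jobs are all released at $0$, Eq.~\eqref{eq:tight} places their intervals in $[1-2u,1]$, and Lemma~\ref{lem:demand} applies.
\end{itemize}
Consider a nonnegative quantity on a set of size $M$. If, for every $u$, it is at most $u$ on a subset of size at most $ku$, then its integral is at least $\int_0^{M/k}(M-ku)\,du=M^2/(2k)$. Hence the integral of $z_i+(1-b)$ over the selected points is at least
\[
\frac{M^2}{3m}+\frac{M^2}{4m}=\frac{7M^2}{12m}.
\]
For $\xi$ uniform in $[0,\xi_0]$, a selected point is $\xi$-late with probability $1-(z_i+1-b)/\xi_0$. Averaging Eq.~\eqref{eq:shift} and then maximizing over $M$ gives
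\begin{align*}
X&\le m\Big(\Delta+1-\frac{\xi_0}{2}\Big)+M-\frac{7M^2}{12m\xi_0}\\
&\le m\Big(\Delta+1-\frac{\xi_0}{2}+\frac{3\xi_0}{7}\Big)=m\Big(\Delta+1-\frac{\xi_0}{14}\Big).
\end{align*}
Since $\xi_0/14>0.017$, this contradicts Eq.~\eqref{eq:toomuch}.
\end{proof}

\section{Lower-bounds on the Speedup Factor}

We first show that no choice of task priorities achieves a constant factor below $3$.

\begin{theorem}[Task-level priorities]\label{thm:lower}
Let $m\ge25$ and $n=\lfloor\sqrt m\rfloor$. There is a set of $n$ implicit-deadline DAG tasks, with all $c_v^{\min}=0$, that is feasible on $m$ unit-speed cores but is not GFP-schedulable at any speed $s\le3-5/n$. This holds for every priority order of the tasks and every rule for ordering the nodes within a task.
\end{theorem}

\begin{proof}
Index the tasks by $k=0,\dots,n-1$ and set $D_k=T_k=n$. Task $\tau_k$ has entry and exit nodes of requirement zero, joined by a chain of $n$ nodes with $c_v=1$. It also has a \emph{block} of $m$ parallel nodes with $c_v=\omega\equals1-n/m$. The block nodes are parents of the exit node. They are children of the $k$-th chain node, or of the entry node if $k=0$.

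\smallskip\noindent\textbf{Feasibility.}
Give each chain its own core, and treat the other $m-n$ cores as one server. In any interval, the server can give the $m$ nodes of a block equal amounts of execution by the wrap-around rule~\cite{McNaughton}. A block then occupies the server for one time unit. The blocks of $\tau_k$ behave as a sequential sporadic task with requirement $1$, deadline $n-k$ and period $n$. The total demand bound function of these $n$ tasks is $\lfloor t\rfloor\le t$, so EDF on the server meets their deadlines~\cite{BMR}.

\smallskip\noindent\textbf{A deadline miss.}
Assume first that $s\ge2$. Rescale time so that a core performs one unit of work per unit of time. Deadlines and periods become $sn$. Let $\tau_j$ have the lowest priority, and release it at $0$ with maximal requirements.

Release every other $\tau_k$ at $-k$ and at $sn-k$. In its first job, the first $k$ chain nodes require $1$ and the others require $0$. In its second job, all chain nodes require $0$. All block nodes require $\omega$.

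Before time $0$ fewer than $m$ instances are ready, so the $n-1$ first blocks all become ready at $0$. They occupy all cores throughout $[0,(n-1)\omega]$, which ends before any second release. The second block of $\tau_k$ occupies all cores throughout $[sn-k,\ sn-k+\omega]$. These intervals are disjoint, and at least $n-2$ of them end before $sn$. As $\omega\ge1-1/n$, the time in which $\tau_j$ can run before its deadline is at most
\[
sn-(2n-3)\omega\le(3n-5)-\Big(2n-5+\frac3n\Big)<n .
\]
Its chain cannot complete.

For $s<2$, take the scenario for speed $2$ and multiply all actual requirements by $s/2$. The schedule is unchanged.
\end{proof}

Together with the upper bound of~\cite{Bonifaci}, this shows that the best speedup factor of GFP tends to $3$ as $m$ grows.

For node-level assignments, a conditional lower bound follows from known work on $P\,|\,\mathrm{prec},\mathrm{pmtn}\,|\,C_{\max}$. This is the problem of minimizing the makespan of one DAG under preemptive scheduling, with $m$ part of the input. Bazzi and Norouzi-Fard~\cite[Theorem~8]{BNF} prove that approximating it within any constant below $2$ is NP-hard, assuming their Hypothesis~5. That hypothesis asserts the NP-hardness of a gap problem on $k$-partite graphs.

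\begin{theorem}[Polynomial-time assignments]\label{thm:hard}
Assume Hypothesis~5 of~\cite{BNF} and $\mathrm{P}\ne\mathrm{NP}$. No polynomial-time algorithm that computes levels, offsets and a splitting from $\TS$ and $m$ has a constant speedup factor $s<2$.
\end{theorem}

\begin{proof}
Suppose there is one, and fix a rational $\delta>0$ with $(1+\delta)s<2$. Given a DAG, let $B$ be the larger of its longest path length and its total work divided by $m$. Its optimal makespan $C^*$ lies in $[B,2B]$~\cite{Graham}.

For $k=0,\dots,\lceil\log_{1+\delta}2\rceil$, form a single task with this DAG and $D=T=(1+\delta)^kB$. Run the algorithm, simulate one job, and slow the resulting schedule down to unit speed. For the first $D\ge C^*$ the task is feasible, so this schedule has makespan at most $sD\le(1+\delta)sC^*$. Returning the shortest schedule found gives an approximation ratio below $2$, contrary to~\cite{BNF}.
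\end{proof}

\section{Conclusions}

For constrained-deadline DAG tasks, one fixed priority per node, combined with static offsets and bounded splitting, achieves speedup $2+\varepsilon$. This approaches the factor of global EDF on large platforms, and it is conditionally optimal among polynomial-time assignments. Without offsets or splitting, node priorities still achieve a constant below $3$, which task priorities cannot do when nodes may finish early.

We have not optimized the constant $2.99$, and the exact factor of node priorities alone remains open. Our lower bound for task priorities does not cover task priorities combined with offsets. It also remains open whether an assignment found with unlimited computation can achieve a constant below $2$.

\end{document}
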